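# A Least-Squares Proof of the Formulations for Multivariate Dominance Constraints with Finite Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster and Luedtke showed that, for random vectors with finite support, second-order stochastic dominance in the expected utility sense can be written with linear constraints, and first-order dominance with mixed-integer linear constraints. Their proof invokes a separate coupling theorem of Strassen type for each order. We replace both theorems by one short calculation. We fix one marginal, minimize the squared violation of the remaining constraints, and read a utility function off the residuals. Dominance, applied to this single function, forces the residuals to vanish. The argument uses no duality, separation, or network flow theorem, and all of their linear and mixed-integer formulations follow from it by elementary steps.

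Keywords: Stochastic dominance, stochastic programming, Strassen's theorem

## 1 Introduction

Stochastic dominance is defined by infinitely many utility comparisons, whereas a solver needs a finite list of constraints. This gap arises in the model of Dentcheva and Ruszczyński (2003),

$$
\min_{x\in C}\ f(x)\qquad \text{s.t.}\quad G(x)\succeq Y, \tag{1}
$$

in which the outcome $G(x)$ of a decision must dominate a benchmark $Y$. Building on the scalar work of Luedtke (2008), Armbruster and Luedtke (2015) closed the gap for random vectors with finite support. Their main result is that second-order dominance (SSD) has a linear programming (LP) formulation and first-order dominance (FSD) has mixed-integer programming (MIP) formulations. Their Theorem 6 states both halves together, and their Corollaries 2 and 4 and Theorems 5 and 7 give the other versions. We prove all five statements at full strength.

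The difficult step is to construct a coupling, that is, a joint distribution of the outcome and the benchmark, from the utility inequalities. Armbruster and Luedtke cite Strassen (1965) for SSD and the corresponding theorem in Müller and Stoyan (2002) for FSD. Finite results of the former kind go back to Sherman (1951) and Blackwell (1953). The simplest proof we know for SSD is that of Armbruster (2016), who applies Farkas' lemma and converts a dual solution into a concave utility function. For FSD, one can use the max-flow min-cut theorem or the combinatorial induction of Koperberg (2022). Yang and Yang (2026) treat both orders, in much greater generality, using convex duality and the Krein–Milman theorem.

Our first contribution is a direct proof of this step for both orders at once. It needs only the existence of a minimum on a compact set and one derivative. Our second contribution is a shorter verification of the extended formulation in their Theorem 6, which we reduce to a comparison of two scalar distributions.

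In §2 we compare the argument with its predecessors and fix the setting. The central proof is in §3, and the MIP formulations follow in §4. We work two small examples in §5 and conclude in §6.

## 2 Preliminaries

### 2.1 A comparison of proofs

The ingredients of our proof have precedents. The closest is Armbruster (2016), from which we take the form of the second-order utility function, a minimum of affine functions anchored at the outcomes, and the bound on its value at those outcomes. The role of closure under minima in coupling theorems goes back to Meyer (1966); see Yang and Yang (2026). The description of FSD by a vanishing transport cost appears, for example, in Müller and Wiesel (2026).

Using a least-squares residual as a certificate is the idea of the nearest-point proof of Farkas' lemma (e.g., Kager, 2022). Korman et al. (2013) prove transport duality by penalizing both marginals quadratically and passing to a limit. Gozlan and Juillet (2018) relate Strassen's theorem to a quadratic cost on conditional means, with both marginals fixed. Our step of shifting mass within a row is familiar from load balancing (Hajek, 1990).

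The simplification here comes from two choices. First, we enforce exactly one marginal. Written out from first principles, the usual route through Farkas' lemma proves that a finitely generated cone is closed, separates a point from it, forms the dual system, and converts its solution into a utility function. With one marginal enforced, the domain is a product of simplices. A minimizer then exists by compactness, and its optimality condition already evaluates the utility function at every benchmark outcome. No closedness lemma, dual system, or limit is needed. The complete argument is about as long as the part of Armbruster's finite-support proof that remains once Farkas' lemma is granted.

Second, we write the FSD condition as the SSD condition with a positive part inserted. The same calculation then proves the first-order theorem, with no separate argument about flows or matchings.

### 2.2 Problem definition and assumptions

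Let $\mathcal N=\{1,\dots,N\}$, $\mathcal M=\{1,\dots,M\}$, and $\mathcal D=\{1,\dots,d\}$. Throughout, $\boldsymbol W$ equals $\boldsymbol w^j\in\mathbb R^d$ in scenario $j\in\mathcal N$, which has probability $q_w(j)>0$. Likewise, $\boldsymbol Y$ equals $\boldsymbol y^i\in\mathbb R^d$ in scenario $i\in\mathcal M$, which has probability $q_y(i)>0$. Different scenarios may have the same value.

Let $\mathcal U_1$ consist of the component-wise nondecreasing functions $u:\mathbb R^d\to\mathbb R$, and let $\mathcal U_2$ consist of the concave members of $\mathcal U_1$. For $\ell\in\{1,2\}$, the relation $\boldsymbol W\succeq_\ell\boldsymbol Y$ means

$$
\mathbb E[u(\boldsymbol W)]\ge \mathbb E[u(\boldsymbol Y)]\qquad\forall u\in\mathcal U_\ell. \tag{2}
$$

A *coupling* is a matrix $p=(p_{ij})\ge0$ satisfying

$$
\sum_{j}p_{ij}=q_y(i)\qquad\forall i, \tag{3a}
$$

$$
\sum_{i}p_{ij}=q_w(j)\qquad\forall j. \tag{3b}
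$$

**Notation and conventions.** The indices $i,m,n$ range over $\mathcal M$, $j$ over $\mathcal N$, and $k$ over $\mathcal D$. Inequalities and the positive part $t^+=\max\{t,0\}$ apply to vectors one component at a time. We write $\|\cdot\|$ for the Euclidean norm and $I(\cdot)$ for an indicator. Note that $\boldsymbol r^+\cdot\boldsymbol r=\|\boldsymbol r^+\|^2$ for every vector $\boldsymbol r$.

## 3 A formulation for both orders of stochastic dominance

The following theorem combines Corollaries 2 and 4 of Armbruster and Luedtke (2015). Its first part is their LP formulation, SSDLP.

**Theorem 1.** *Let $\boldsymbol W$ and $\boldsymbol Y$ have finite support, as in §2.2.*

1. *$\boldsymbol W\succeq_2\boldsymbol Y$ if and only if some coupling satisfies*
$$
\sum_i p_{ij}\boldsymbol y^i\le q_w(j)\boldsymbol w^j\qquad\forall j. \tag{4}
$$
2. *$\boldsymbol W\succeq_1\boldsymbol Y$ if and only if some coupling satisfies*
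$$
p_{ij}>0\implies \boldsymbol y^i\le\boldsymbol w^j\qquad\forall i,j. \tag{5}
$$

*Proof.* Suppose such a coupling exists for the order $\ell$, and let $u\in\mathcal U_\ell$. Then $\sum_i p_{ij}u(\boldsymbol y^i)\le q_w(j)u(\boldsymbol w^j)$ for each $j$. This follows from monotonicity under (5), and from Jensen's inequality and monotonicity under (4). Summing over $j$ gives (2).

For the converse, put $\varphi_2(\boldsymbol v)=\boldsymbol v$ and $\varphi_1(\boldsymbol v)=\boldsymbol v^+$. For a coupling, (4) and (5) are respectively the cases $\ell=2$ and $\ell=1$ of

$$
\sum_i p_{ij}\,\varphi_\ell(\boldsymbol y^i-\boldsymbol w^j)\le\boldsymbol 0\qquad\forall j. \tag{6}
$$

Measure the violations of (3b) and (6) by

$$
a_j=\sum_i p_{ij}-q_w(j),\qquad
\boldsymbol s_j=\Big(\sum_i p_{ij}\,\varphi_\ell(\boldsymbol y^i-\boldsymbol w^j)\Big)^+,
$$

and let $p$ minimize

$$
\Phi(p)=\sum_j\big(a_j^2+\|\boldsymbol s_j\|^2\big)
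$$

over the nonempty compact set of matrices $p\ge0$ satisfying (3a). With $a_j$ and $\boldsymbol s_j$ evaluated at this minimizer, define

$$
u_j(\boldsymbol v)=a_j+\boldsymbol s_j\cdot\varphi_\ell(\boldsymbol v-\boldsymbol w^j),\qquad u=\min_j u_j. \tag{7}
$$

Each $u_j$ is nondecreasing because $\boldsymbol s_j\ge\boldsymbol 0$, and is affine when $\ell=2$. Hence $u\in\mathcal U_\ell$. Also, $u(\boldsymbol w^j)\le u_j(\boldsymbol w^j)=a_j$.

The function $(t^+)^2$ has the continuous derivative $2t^+$, so $\partial\Phi/\partial p_{ij}=2u_j(\boldsymbol y^i)$ at the minimizer. It follows that

$$
p_{ij}>0\implies u_j(\boldsymbol y^i)=u(\boldsymbol y^i), \tag{8}
$$

since otherwise we could decrease $\Phi$ by moving a little mass from $p_{ij}$ to an entry of the same row with a smaller partial derivative. Therefore

$$
\begin{aligned}
\mathbb E[u(\boldsymbol Y)]
&=\sum_j\sum_i p_{ij}\,u_j(\boldsymbol y^i) &&\text{by (3a) and (8)}\\
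&=\sum_j\Big(a_j\big(q_w(j)+a_j\big)+\|\boldsymbol s_j\|^2\Big) &&\text{by (7) and }\boldsymbol r^+\cdot\boldsymbol r=\|\boldsymbol r^+\|^2\\
&\ge \mathbb E[u(\boldsymbol W)]+\Phi(p) &&\text{since }a_j\ge u(\boldsymbol w^j).
\end{aligned} \tag{9}
$$

If $\boldsymbol W\succeq_\ell\boldsymbol Y$, this forces $\Phi(p)=0$. Thus $p$ is a coupling satisfying (6). □

## 4 Formulations for first-order stochastic dominance

It remains to express (5) with binary variables. Theorems 2, 3, and 4 below correspond to Theorems 5, 6, and 7 of Armbruster and Luedtke (2015). The assumptions of §2.2 remain in force.

### 4.1 The compact formulations (FSD1 and FSD1+SSD)

Define $\boldsymbol y^{\min}$ by $y_k^{\min}=\min_i y_k^i$. The verification of these two formulations is essentially the original one.

**Theorem 2.** *$\boldsymbol W\succeq_1\boldsymbol Y$ if and only if there are a coupling $p$ and numbers $\chi_{ij}\in\{0,1\}$ with*

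$$
p_{ij}\le\min\{q_w(j),q_y(i)\}\,\chi_{ij}\qquad\forall i,j, \tag{10a}
$$

$$
\boldsymbol y^{\min}+\chi_{ij}(\boldsymbol y^i-\boldsymbol y^{\min})\le\boldsymbol w^j\qquad\forall i,j. \tag{10b}
$$

*The equivalence remains true when (4) is added to the constraints.*

*Proof.* The constraints (10) imply (5), and (5) implies (4). By Theorem 1, it suffices to extend a coupling satisfying (5) to a solution of (10). Take $\chi_{ij}=I(p_{ij}>0)$. Then (10a) follows from (3), and (10b) follows from (5) when $\chi_{ij}=1$. When $\chi_{ij}=0$, choose $m$ with $p_{mj}>0$ to obtain $\boldsymbol y^{\min}\le\boldsymbol y^m\le\boldsymbol w^j$. □

### 4.2 The extended formulation (FSD2)

The next system describes FSD, and its LP relaxation describes SSD exactly.

**Theorem 3.** *$\boldsymbol W\succeq_2\boldsymbol Y$ if and only if there are a coupling $p$ and numbers $z_{ijk}\ge0$ with*

$$
\sum_i y_k^i z_{ijk}\le w_k^j\qquad\forall j,k, \tag{11a}
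$$

$$
\sum_i z_{ijk}=1\qquad\forall j,k, \tag{11b}
$$

$$
\sum_m p_{mj}I(y_k^m\ge y_k^i)\le q_w(j)\sum_m z_{mjk}I(y_k^m\ge y_k^i)\qquad\forall i,j,k. \tag{11c}
$$

*Moreover, $\boldsymbol W\succeq_1\boldsymbol Y$ if and only if there is such a solution with every $z_{ijk}$ binary.*

*Proof.* Fix a coupling $p$. By Theorem 1, it suffices to show that a nonnegative solution $z$ exists exactly when (4) holds, and a binary one exactly when (5) holds. All of these conditions separate over the pairs $(j,k)$. Fix a pair and write $t_i=y_k^i-w_k^j$, $\pi_i=p_{ij}/q_w(j)$, and $z_i=z_{ijk}$. Then $\pi$ is a probability vector, and (11) asks for a probability vector $z$ with

$$
\sum_i z_it_i\le0,\qquad
\sum_{i:\,t_i\ge\eta}\pi_i\le\sum_{i:\,t_i\ge\eta}z_i\quad\forall\eta\in\mathbb R. \tag{12}
$$

Here we may use all real thresholds because each nonempty set $\{i:t_i\ge\eta\}$ equals $\{i:t_i\ge t_m\}$ for some $m$.

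Condition (4) reads $\sum_i\pi_it_i\le0$. If it holds, $z=\pi$ solves (12). Conversely, integrating the tail inequalities in (12) over $\eta\ge\min_i t_i$ gives $\sum_i\pi_it_i\le\sum_i z_it_i\le0$.

Condition (5) reads $\max\{t_i:\pi_i>0\}\le0$. A binary probability vector $z$ has a single nonzero entry, say $z_n=1$, and for this vector (12) says precisely that

$$
\max\{t_i:\pi_i>0\}\le t_n\le0.
$$

Such an $n$ exists exactly when the maximum is nonpositive, since we may take an index attaining it. □

### 4.3 Equally likely scenarios (FSD3)

For this case we follow Armbruster and Luedtke, who adapt the scalar argument of Dentcheva and Ruszczyński (2004). We use the theorem of Birkhoff (1946): the doubly stochastic matrices, which are the nonnegative square matrices with all row and column sums equal to one, form the convex hull of the permutation matrices. The appendix includes its standard proof.

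**Theorem 4.** *Let $N=M$, let every scenario have probability $1/N$, and consider the inequalities*

$$
\sum_i P_{ij}\boldsymbol y^i\le\boldsymbol w^j\qquad\forall j. \tag{13}
$$

1. *$\boldsymbol W\succeq_1\boldsymbol Y$ if and only if some permutation matrix $P$ satisfies (13).*
2. *$\boldsymbol W\succeq_2\boldsymbol Y$ if and only if some doubly stochastic matrix $P$ satisfies (13).*
3. *With $\boldsymbol W$ identified with $(\boldsymbol w^1,\dots,\boldsymbol w^N)\in\mathbb R^{dN}$, the set $\{\boldsymbol W:\boldsymbol W\succeq_2\boldsymbol Y\}$ is the convex hull of $\{\boldsymbol W:\boldsymbol W\succeq_1\boldsymbol Y\}$.*

*Proof.* The couplings are the matrices $P/N$ with $P$ doubly stochastic, so claim 2 restates the first part of Theorem 1. For a permutation matrix $P$, (13) is equivalent to (5) for $P/N$. If any coupling $p$ satisfies (5), write $Np$ as a convex combination of permutation matrices and let $P$ be one with positive weight. Its support lies in that of $p$, so $P/N$ also satisfies (5). This proves claim 1.

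By claims 1 and 2, the two sets in claim 3 are obtained from the doubly stochastic matrices and the permutation matrices, respectively, by applying the linear map $P\mapsto(\sum_iP_{ij}\boldsymbol y^i)_j$ and adding $\mathbb R_+^{dN}$. Both operations commute with taking convex hulls. □

## 5 Numerical illustration

When dominance fails, the minimum of $\Phi$ is positive, and (9) shows that the utility function (7) strictly prefers $\boldsymbol Y$. We give one example for each order.

Let $\boldsymbol W$ be uniform on $\boldsymbol w^1=(1,0)$ and $\boldsymbol w^2=(0,1)$, let $\boldsymbol Y$ be uniform on $(0,0)$ and $(1,1)$, and take $\ell=2$. At $p_{ij}=1/4$ we have $a_1=a_2=0$, $\boldsymbol s_1=(0,1/4)$, and $\boldsymbol s_2=(1/4,0)$. The partial derivatives agree within each row, so this point minimizes the convex function $\Phi$. The resulting utility is $u(\boldsymbol v)=\min\{v_1,v_2\}/4$, and

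$$
\mathbb E[u(\boldsymbol Y)]-\mathbb E[u(\boldsymbol W)]=1/8=\Phi(p).
$$

Next, let $d=N=1$ and $W=1$, and let $Y$ be uniform on $\{0,2\}$. Only one matrix satisfies (3a). For $\ell=2$ it gives $\Phi=0$, so $W\succeq_2Y$. For $\ell=1$ it gives $\Phi=1/4$ and $u(v)=(v-1)^+/2$, which shows that $W\not\succeq_1Y$.

## 6 Concluding remarks

For random vectors with finite support, both the LP formulation of SSD and the MIP formulations of FSD rest on inequality (9). A single convex minimization returns either the required coupling or a utility function that refutes dominance.

The formulations themselves are those of Armbruster and Luedtke; our contribution is the proof. We use finite support to obtain a minimizer and to vary its entries one pair at a time. We have not proved Strassen's theorems for general distributions, which the formulations do not require.

## References

B. Armbruster. A short proof of Strassen's theorem using convex analysis. arXiv:1603.00137, 2016.

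B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47(1):1–14, 2015. Statement numbers refer to the preprint of June 22, 2011.

G. Birkhoff. Tres observaciones sobre el algebra lineal. *Universidad Nacional de Tucumán, Revista, Serie A*, 5:147–151, 1946.

D. Blackwell. Equivalent comparisons of experiments. *The Annals of Mathematical Statistics*, 24(2):265–272, 1953.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2):548–566, 2003.

D. Dentcheva and A. Ruszczyński. Semi-infinite probabilistic optimization: first-order stochastic dominance constraints. *Optimization*, 53(5–6):583–601, 2004.

N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. arXiv:1808.02681, 2018.

B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36(6):1398–1414, 1990.

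W. Kager. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678, 2022.

T. Koperberg. Couplings and matchings: combinatorial notes on Strassen's theorem. arXiv:2202.02092, 2022.

J. Korman, R. J. McCann, and C. Seis. A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022, 2013.

J. Luedtke. New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization*, 19(3):1433–1450, 2008.

P.-A. Meyer. *Probability and Potentials*. Blaisdell, 1966.

A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

A. Müller and J. Wiesel. Almost stochastic dominance via optimal transport. arXiv:2607.28215, 2026.

S. Sherman. On a theorem of Hardy, Littlewood, Polya, and Blackwell. *Proceedings of the National Academy of Sciences*, 37(12):826–831, 1951.

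V. Strassen. The existence of probability measures with given marginals. *The Annals of Mathematical Statistics*, 36:423–439, 1965.

F. Yang and K. H. Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

## A Proof of Birkhoff's theorem

This standard argument is needed only in §4.3. A convex combination of permutation matrices is clearly doubly stochastic. For the converse, let $P$ be doubly stochastic and use induction on the number of entries in $(0,1)$. If there are none, $P$ is a permutation matrix.

Otherwise, regard these entries as the edges of a bipartite graph on the rows and columns. Every row and column sums to one, so no vertex has degree exactly one. The graph therefore contains a cycle, necessarily of even length. Let $D$ have entries alternating between $1$ and $-1$ along this cycle and zero elsewhere. The values of $t$ for which $P+tD$ is doubly stochastic form an interval $[-\alpha,\beta]$ with $\alpha,\beta>0$. At each endpoint some entry on the cycle is zero, while the entries off the cycle are unchanged. The induction hypothesis thus applies to $P-\alpha D$ and $P+\beta D$, and $P$ is a convex combination of these two matrices. □
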